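# Refined exchange methods for definable convex semi-infinite programs: sharp complexity and an accuracy-independent number of global searches

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exchange methods for a convex semi-infinite program (SIP) alternate between a small subproblem and a global search for a violated constraint. Gomoto, Yamashita, Okuno and Hayashi refined the subproblem with first-order information in the index variable, but gave no rate of convergence. We determine the worst-case complexity of their method and of its analogues of every order $p$. We assume compact domains, a Slater point, and sufficiently smooth definable data, such as polynomial or analytic functions on polytopes. No nondegeneracy of the solution is assumed.

If the objective is $\rho$-strongly convex and a search is made after every $s$-th subproblem, then tolerance $\gamma$ is reached after $O(1+(\rho\gamma^2s^p)^{-1/(p+1)})$ searches. Examples with four variables and a one-dimensional index attain this bound. In particular, when any sufficiently violated index may be returned, first-order refinement reduces the worst-case iteration count of the traditional exchange method to its square root.

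After regularization, convexity and feasibility can replace strong convexity and the Slater condition. Accuracy $\varepsilon$ is then reached with a number of global searches independent of $\varepsilon$ and a number of subproblems polynomial in $1/\varepsilon$. The constants depend on the dimensions and on the definable family, and are not explicit.

## 1 Introduction

Semi-infinite programs have finitely many variables and infinitely many constraints. They arise, for instance, in Chebyshev approximation and in design under uncertainty [12]. We consider

$$\text{CSIP}:\qquad \underset{x\in X}{\text{minimize}}\ \ f(x)\qquad\text{subject to}\quad g(x,t)\le0\quad\forall t\in T, \tag{1.1}$$

where $X\subset\mathbb R^n$ is compact and convex, $T\subset\mathbb R^m$ is compact, and $f$ and $g(\cdot,t)$ are convex. The optimal value is denoted by $f^*$.

The traditional exchange method solves (1.1) with $T$ replaced by a small finite set and discards the indices whose multipliers vanish. At the solution $v$, it then either finds some $t\in T$ with $g(v,t)>\gamma$ or certifies that none exists. We call this last operation a *global search*. It is a global optimization task, because $g(v,\cdot)$ need not be concave.

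Gomoto, Yamashita, Okuno and Hayashi [10] replaced each retained constraint $g(x,\bar t)\le0$ by the stronger one

$$g(x,\bar t)+\nabla_tg(x,\bar t)^\top(t-\bar t)-\frac L2\|t-\bar t\|^2\le0\quad\forall t\in T. \tag{1.2}$$

They proved finite termination for strictly convex $f$, assuming that the maximum of the left-hand side over $t$ is convex in $x$. They observed fewer iterations in experiments, but did not bound their number. They also asked for weaker assumptions and for a way to choose $L$.

Known rates for related methods are of two kinds. For strongly convex $f$ and nearly most violated indices, the exchange method has an $O(1/k)$ rate [8, 15]. Faster convergence has been proved when the solution is nondegenerate. Examples are the linear rate of Flinth, de Gournay and Weiss [9], the quadratic rate of Seidel and Küfer [16], and the finite termination of the sliding Frank–Wolfe method of Denoyelle, Duval, Peyré and Soubies [4], which solves a nonconvex problem locally at each step. Outside the exchange family, Vaidya's method [18] needs $O(n\log(1/\varepsilon))$ searches.

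In this paper we analyze the refined method without any nondegeneracy assumption. We allow Taylor models of any order $p$, so that $p=0$ is the traditional method and $p=1$ is (1.2). We also allow the global search to be made only after every $s$-th subproblem. The results are as follows.

1. For definable data (Section 3.2) with a Slater point and a $\rho$-strongly convex objective, the number of searches is $O(1+(\rho\gamma^2s^p)^{-1/(p+1)})$ (Theorem 3.1). This is sharp in $\rho$, $\gamma$ and $s$ simultaneously (Theorem 5.1).
2. For $C^\infty$ functions on definable sets, the same bound holds up to an arbitrarily small loss in the exponents (Theorem 3.2). Bounds on only a few derivatives do not suffice (Theorem 5.2).
3. Every feasible definable problem (1.1) with sufficiently smooth data can be solved to accuracy $\varepsilon$ with a bounded number of searches (Theorem 3.3). For polynomial data, the bound depends only on $p$, the dimensions, the degrees and the number of inequalities describing $X$ and $T$.
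4. The refined constraints need not be convex, and $L$ need not be known (Propositions 2.2 and 4.1).

For $s=1$ and $g$ affine in $x$, the worst-case iteration counts in the setting of item 1 are given below. The upper bound $O(1/(\rho\gamma))$ is from [15, Theorem 6].

| | any index violated by more than $\gamma$ | most violated index |
|---|---|---|
| traditional, $p=0$ | $\Theta(1/(\rho\gamma^2))$ | $\Theta(1/(\rho\gamma))$ |
| method of [10], $p=1$ | $\Theta(1/(\sqrt\rho\,\gamma))$ | $\Theta(1/(\sqrt\rho\,\gamma))$ |
| order $p\ge2$ | $\Theta((\rho\gamma^2)^{-1/(p+1)})$ | $\Theta((\rho\gamma^2)^{-1/(p+1)})$ |

These are results in fixed dimension, and the constants may be very large. We do not claim less total work than [18].

The proof regards the value of a discretized problem as a function of its $n$ indices. Turan, Jäschke and Kannan [17] proposed maximizing such a function locally. We show that one refined subproblem already performs an ascent step of order $p$ on it. The ascent can be slow only near its almost critical values, and these occupy a bounded number of short intervals. Global searches are needed only to cross those intervals.

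The covering argument adapts the quantitative Sard theorem of Yomdin [19] and the curve selection argument of Kurdyka [13]; see also [2]. The passage from a model step to a nearby almost critical point follows Drusvyatskiy, Ioffe and Lewis [7]. Regularized Taylor models [1] and the skipping of oracle calls [3] are familiar from other settings.

Section 2 studies the subproblem, and Section 3 states the algorithm and proves the upper bounds. Section 4 discusses the solution of the subproblem and the choice of $L$. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Some properties of $\mathrm{SP}_p(E)$

Fix an integer $p\ge0$. Let $\mathcal T_{\bar t}[c]$ denote the Taylor polynomial of order $p$ of a function $c(t)$ at $\bar t$, and put

$$\ell_y(x,t):=g(y,t)+\nabla_xg(y,t)^\top(x-y).$$

**Assumption A**

(i) *The set $X$ is nonempty, compact and convex, and $T$ is compact with diameter $D>0$. The functions $f$ and $g$ are continuously differentiable on open neighborhoods of $X$ and $X\times T$. The functions $f$ and $g(\cdot,t)$, $t\in T$, are convex on $X$.*

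(ii) *The functions $g$ and $\nabla_xg$ have continuous derivatives in $t$ up to order $p$ on that neighborhood. There is $L_0>0$ such that, for all $x,y\in X$ and $t,\bar t\in T$,*

$$\big|\ell_y(x,t)-\mathcal T_{\bar t}[\ell_y(x,\cdot)](t)\big|\le\frac{L_0}{(p+1)!}\|t-\bar t\|^{p+1}. \tag{2.1}$$

(iii) *There are $x_0\in X$ and $\beta>0$ with $g(x_0,t)\le-\beta$ for all $t\in T$.*

Condition (ii) holds whenever $g$ is of class $C^{p+2}$. If $g$ is affine in $x$, $T$ is convex and $p=1$, then any common Lipschitz constant of the maps $\nabla_tg(x,\cdot)$, $x\in X$, can serve as $L_0$. In [10] the Lipschitz bound is required only at $x_0$ and at an optimum, but convexity of the refined constraints is assumed in addition.

Throughout, $G$ and $\Lambda$ are positive numbers with

$$G\ge\max_{X\times T}\|\nabla_xg\|,\qquad \Lambda\ge\frac{f(x_0)-\min_Xf}{\beta}.$$

For $L>0$ and a nonempty finite set $E\subseteq T$, define

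$$h(x,t;\bar t):=\mathcal T_{\bar t}[g(x,\cdot)](t)-\frac{L}{(p+1)!}\|t-\bar t\|^{p+1},$$

$$\mathrm{SP}_p(E):\qquad\underset{x\in X}{\text{minimize}}\ \ f(x)\qquad\text{subject to}\quad h(x,t;\bar t)\le0\quad\forall(\bar t,t)\in E\times T.$$

Note that $h(x,\bar t;\bar t)=g(x,\bar t)$. We first compare $h$ with $g$.

**Proposition 2.1** *Suppose that Assumption* A *holds. For all $x\in X$ and $t,\bar t\in T$,*

$$g(x,t)\le h(x,t;\bar t)+\frac{L+L_0}{(p+1)!}\|t-\bar t\|^{p+1}. \tag{2.2}$$

*If $L\ge L_0$, then also, for all $y\in X$,*

$$h(y,t;\bar t)+\nabla_xh(y,t;\bar t)^\top(x-y)\le\ell_y(x,t)\le g(x,t). \tag{2.3}$$

**Proof** Inequality (2.2) follows from (2.1) with $y=x$. Since the mixed derivatives are continuous, $\nabla_x$ commutes with $\mathcal T_{\bar t}$. The left-hand side of (2.3) therefore equals

$$\mathcal T_{\bar t}[\ell_y(x,\cdot)](t)-\frac L{(p+1)!}\|t-\bar t\|^{p+1},$$

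which is at most $\ell_y(x,t)$ by (2.1). The last inequality in (2.3) is convexity of $g(\cdot,t)$. ∎

Let $v$ be feasible for $\mathrm{SP}_p(E)$. A pair $(\bar t,t)\in E\times T$ is *active* if $h(v,t;\bar t)=0$. We call $v$ a *KKT point* if there are active pairs $(\bar t_i,t_i)$ and multipliers $\lambda_i>0$, $i=1,\dots,q$, with $0\le q\le n$, such that

$$\Big(\nabla f(v)+\sum_{i=1}^q\lambda_i\nabla_xh(v,t_i;\bar t_i)\Big)^\top(x-v)\ge0\quad\forall x\in X. \tag{2.4}$$

The subproblem may be nonconvex. Nevertheless, each of its KKT points satisfies a global inequality for the original problem.

**Proposition 2.2** *Suppose that Assumption* A *holds and $L\ge L_0$. Then $\mathrm{SP}_p(E)$ has a minimizer, and every local minimizer is a KKT point. Every KKT point satisfies*

$$\nabla f(v)^\top(x-v)+\sum_{i=1}^q\lambda_i\ell_v(x,t_i)\ge0\quad\forall x\in X. \tag{2.5}$$

**Proof** The feasible set is compact, and it contains $x_0$ by (2.3). Hence a minimizer exists.

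Let $v$ be a local minimizer, and let $S$ be the compact set of the gradients $\nabla_xh(v,t;\bar t)$ of its active pairs. By (2.3), $a^\top(x_0-v)\le-\beta$ for all $a\in S$. No $x\in X$ satisfies $a^\top(x-v)<0$ for all $a\in S\cup\{\nabla f(v)\}$, since a short step toward such an $x$ would stay feasible and decrease $f$. By the minimax theorem, some convex combination $a$ of these vectors satisfies $a^\top(x-v)\ge0$ for all $x\in X$. Taking $x=x_0$ shows that $\nabla f(v)$ has positive weight in it. Dividing by this weight and applying Carathéodory's theorem for cones gives (2.4).

Finally, (2.5) follows from (2.4) and from (2.3) with $y=v$, because the pairs are active. ∎

## 3 Algorithm

### 3.1 The algorithm and its ascent property

**Algorithm 1**

**Step 0:** *Choose $\gamma>0$, an integer $s\ge1$, a number $L\ge L_0$ and a nonempty finite set $E_0\subseteq T$. Set $r:=0$.*

**Step 1:** *Find a KKT point $v^r$ of $\mathrm{SP}_p(E_r)$, with pairs $(\bar t_i,t_i)$ as in* (2.4). *Let $E_{r+1}:=\{\bar t_1,t_1,\dots,\bar t_q,t_q\}$.*

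**Step 2:** *If $s$ divides $r$, make a global search. If $g(v^r,t)\le\gamma$ for all $t\in T$, output $v^r$ and stop. Otherwise add to $E_{r+1}$ any $t^r_{\rm new}\in T$ with $g(v^r,t^r_{\rm new})>\gamma$.*

**Step 3:** *If $E_{r+1}$ is empty, put one arbitrary index into it. Set $r:=r+1$ and go to Step* 1.

Thus $|E_r|\le2n+1$ for $r\ge1$. One may also keep the entries of finitely many other active pairs in Step 1, which affects none of the iteration bounds below.

For $p=0$, every active pair has $t=\bar t$, and we obtain the traditional exchange method. For $p=1$ and polyhedral $T$, the second entry of an active pair is the projection of $\bar t+\nabla_tg(v^r,\bar t)/L$ onto $T$. Hence $p=s=1$ gives Algorithm 1 of [10].

Until Section 3.4 we also make the following assumption.

**Assumption B** *The function $f$ is strictly convex on $X$.*

By compactness there is then $\eta>0$, depending on $\gamma$, such that

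$$f(x)-f(y)-\nabla f(y)^\top(x-y)\ge\eta\qquad\text{whenever }x,y\in X,\ \|x-y\|\ge\gamma/G. \tag{3.1}$$

If $f$ is $\rho$-strongly convex, we can take $\eta=\rho\gamma^2/(2G^2)$.

For $z=(z_1,\dots,z_n)\in(\mathbb R^m)^n$ let $|z|:=\max_i\|z_i\|$, and write $[a]_+:=\max(a,0)$. Define the continuous function

$$V(z):=\min_{x\in X}\Big\{f(x)+\Lambda\max_i\,[g(x,z_i)]_+\Big\}\qquad(z\in T^n),$$

and put

$$M:=\frac{2\Lambda LD^{p+1}}{(p+1)!},\qquad\alpha:=\frac1{p+1},\qquad\Delta_r:=f(v^{r+1})-f(v^r).$$

Let $z^r\in T^n$ be a tuple containing the indices $t_1,\dots,t_q$ of iteration $r$. Its remaining entries are taken from $E_{r+1}$, or from $T$ if the algorithm stops at iteration $r$.

**Proposition 3.1** *Suppose that Assumptions* A *and* B *hold. For every iteration $r$,*

$$f(v^r)\le V(z^r)\le f^*. \tag{3.2}$$

*If the algorithm does not stop at iteration $r$, then*

$$V(z)\le f(v^{r+1})+M\,(|z-z^r|/D)^{p+1}\quad\forall z\in T^n. \tag{3.3}$$

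*In that case $\Delta_r\ge0$, and $\Delta_r\ge\eta$ if $s$ divides $r$.*

**Proof** Inequality (2.5) at $x_0$ gives

$$\beta\sum_i\lambda_i\le\nabla f(v^r)^\top(x_0-v^r)\le f(x_0)-f(v^r).$$

Hence $\sum_i\lambda_i\le\Lambda$, and (2.5) implies

$$\nabla f(v^r)^\top(x-v^r)+\Lambda\max_i\,[\ell_{v^r}(x,z_i^r)]_+\ge0\quad\forall x\in X. \tag{3.4}$$

Convexity now gives $V(z^r)\ge f(v^r)$. Inserting an optimum of (1.1) into the definition of $V$ gives $V\le f^*$.

Each $z_i^r$ belongs to $E_{r+1}$, so $h(v^{r+1},z_i;z_i^r)\le0$ for every $z_i\in T$. By (2.2),

$$g(v^{r+1},z_i)\le\frac{2L}{(p+1)!}\|z_i-z_i^r\|^{p+1}.$$

Inserting $x=v^{r+1}$ into the definition of $V$ proves (3.3).

In particular, $\ell_{v^r}(v^{r+1},z_i^r)\le g(v^{r+1},z_i^r)\le0$. Thus (3.4) gives $\nabla f(v^r)^\top(v^{r+1}-v^r)\ge0$, and so $\Delta_r\ge0$. If $s$ divides $r$, then $g(v^r,t^r_{\rm new})>\gamma$ and $g(v^{r+1},t^r_{\rm new})\le0$. Hence $\|v^{r+1}-v^r\|\ge\gamma/G$, and (3.1) gives $\Delta_r\ge\eta$. ∎

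By (3.2) and (3.3), a small $\Delta_r$ means that $V$ cannot be increased much near $z^r$. We next show that this can happen at only a few levels.

### 3.2 Levels at which the ascent can stall

Fix an o-minimal structure on the real field [5, 6], and call its sets and functions *definable*. The semialgebraic sets form one such structure. A larger one, $\mathbb R_{\rm an,exp}$, also contains the exponential function and the restrictions of analytic functions to compact semialgebraic sets.

A family of sets or functions is definable if it is jointly definable in the argument and a finite-dimensional parameter. A family of problems (1.1) is definable if $X$, $T$, $f|_X$ and $g|_{X\times T}$ range over definable families. For example, fix $n$ and $m$, and let $f$ and $g$ be polynomials and $X$ and $T$ be given by polynomial inequalities. All such problems with bounded degrees and a bounded number of inequalities form one definable family.

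We use three standard facts [5, Chapters 1, 3 and 6].

- **(F1)** A set described by a first-order formula in terms of definable sets is definable.
- **(F2)** One can choose a point definably from each member of a definable family of nonempty sets.
- **(F3)** In a definable family of functions of one variable, each domain splits into a uniformly bounded number of points and open intervals on which the function is continuous and weakly monotone.

Let $W:Z\to\mathbb R$ with $Z\subset(\mathbb R^m)^n$, and let $\mu>0$. We call $z\in Z$ *$\mu$-critical* if, for every $\mu'>\mu$,

$$W(z')\le W(z)+\mu'|z'-z|\quad\text{for all }z'\in Z\text{ near }z.$$

The number $W(z)$ is then a *$\mu$-critical value*. The following lemma is a form of the quantitative Sard theorem [19, 13, 2]. We include a proof because we need this one-sided and uniform version.

**Lemma 3.1** *For every definable family of functions $W:Z\to\mathbb R$ there is a constant $C$ with the following property. If $\mu,D>0$ and $Z$ has $|\cdot|$-diameter at most $D$, then the $\mu$-critical values of $W$ are covered by $C$ intervals of length $\mu D$.*

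**Proof** By (F1) and (F2), we can assign to each $\mu$-critical value $\omega$ a $\mu$-critical point $z(\omega)$ with $W(z(\omega))=\omega$, definably in $\omega$, $\mu$ and the parameter of $W$. By (F3), the $\mu$-critical values form a bounded number of points and open intervals on which all $nm$ coordinates of $z(\cdot)$ are continuous and monotone.

Take $\omega_0<\omega_1$ in one such interval and $\mu'>\mu$. Put $\phi(\omega):=\mu'\|z(\omega)-z(\omega_0)\|_1-\omega$. If $\omega\in[\omega_0,\omega_1)$ and $\omega'>\omega$ is close enough to $\omega$, then

$$\omega'-\omega\le\mu'\|z(\omega')-z(\omega)\|_1=\mu'\|z(\omega')-z(\omega_0)\|_1-\mu'\|z(\omega)-z(\omega_0)\|_1.$$

The inequality holds because $z(\omega)$ is $\mu$-critical, and the equality holds because the coordinates are monotone. Thus $\phi(\omega')\ge\phi(\omega)$. A continuous function with this property is nondecreasing, so

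$$\omega_1-\omega_0\le\mu'\|z(\omega_1)-z(\omega_0)\|_1\le nm\,\mu'D.$$

Each interval therefore has length at most $nm\,\mu D$. ∎

Given $M,D>0$, we call $\omega\in\mathbb R$ a *$\delta$-stalling level* of $W$ if some $z\in Z$ satisfies

$$W(z)\ge\omega,\qquad W(z')\le\omega+M\delta+M(|z'-z|/D)^{p+1}\quad\forall z'\in Z. \tag{3.5}$$

**Lemma 3.2** *For every definable family of functions there is a constant $C$, depending only on the family and $p$, with the following property. Let $W:Z\to\mathbb R$ be a continuous member, with $Z$ compact and of $|\cdot|$-diameter at most $D$. For $0<\delta\le3$, the $\delta$-stalling levels of $W$ are covered by $C$ intervals of length $M\delta^{1-\alpha}$.*

**Proof** Let $\omega$ and $z$ satisfy (3.5). Let $w$ maximize $W(z')-2M(|z'-z|/D)^{p+1}$ over $z'\in Z$, and put $d:=|w-z|/D$. Then

$$\omega+2Md^{p+1}\le W(w)\le\omega+M\delta+Md^{p+1}.$$

Hence $d\le\delta^\alpha$ and $0\le W(w)-\omega\le2M\delta\le6M\delta^{1-\alpha}$. For every $z'\in Z$, the choice of $w$ gives

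$$W(z')-W(w)\le2M\big[(d+|z'-w|/D)^{p+1}-d^{p+1}\big].$$

So $w$ is $\mu$-critical for $\mu:=2(p+1)M\delta^{1-\alpha}/D$. Every $\delta$-stalling level thus lies within $6M\delta^{1-\alpha}$ of a $\mu$-critical value, and Lemma 3.1 completes the proof. ∎

### 3.3 Complexity under strict convexity

For a run of Algorithm 1, let $K$ be the number of global searches and let

$$S(\delta):=\{f(v^r)\mid\Delta_r\le M\delta\}.$$

The next lemma turns a covering of $S(\delta)$ into a bound on $K$.

**Lemma 3.3** *Suppose that Assumptions* A *and* B *hold. Let $C_1\ge1$ and $\theta\ge0$. Suppose that, for each $\delta\in(0,1]$, the set $S(\delta)$ is covered by at most $C_1\delta^{-\theta}$ intervals of length $M\delta^{1-\alpha}$. Then the run is finite and*

$$K\le C\Big(1+\frac{Ms}\eta\Big)^\theta\bigg(1+\Big(\frac M{\eta s^p}\Big)^{1/(p+1)}\bigg), \tag{3.6}$$

*where $C$ depends only on $C_1$ and $p$.*

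**Proof** We first count the iterations with a large gain. The values $f(v^r)$ for which $M\delta/2<\Delta_r\le M\delta$ lie in $S(\delta)$ and are more than $M\delta/2$ apart. Each covering interval contains at most $1+2\delta^{-\alpha}\le3\delta^{-\alpha}$ of them, so there are at most $3C_1\delta^{-\alpha-\theta}$ such iterations.

By (3.2) and by (3.3) for iteration $0$, every iterate satisfies $f(v^r)\le f(v^1)+M$. Thus $\Delta_r>M$ is possible only for $r=0$. Summing over dyadic ranges gives

$$\#\{r\mid\Delta_r>M\delta\}\le C_2\,\delta^{-\alpha-\theta}\qquad(0<\delta\le1), \tag{3.7}$$

where $C_2$ depends only on $C_1$ and $p$.

Now suppose that the first $J$ searches all return an index. If $\eta>M$, then $J\le1$. Otherwise put $\delta:=\eta/(Ms)\le1$, and divide the first $Js$ iterations into the blocks

$$\{js,\dots,(j+1)s-1\},\qquad j=0,\dots,J-1.$$

By (3.7), at most $C_2\delta^{-\alpha-\theta}/s$ blocks consist entirely of iterations with $\Delta_r>M\delta$.

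From each remaining block $j$, choose $r_j$ with $\Delta_{r_j}\le M\delta$. If $j'\ge j+2$, then $r_j<(j+1)s<r_{j'}$, and hence

$$f(v^{r_{j'}})-f(v^{r_j})\ge\Delta_{(j+1)s}\ge\eta.$$

Treating even and odd $j$ separately, we see that one covering interval contains $f(v^{r_j})$ for at most

$$2\big(1+M\delta^{1-\alpha}/\eta\big)=2\big(1+\delta^{-\alpha}/s\big)$$

values of $j$. Therefore

$$J\le(C_2+2C_1)\,\delta^{-\theta}\big(1+\delta^{-\alpha}/s\big).$$

Here $\delta^{-\alpha}/s=(M/(\eta s^p))^\alpha$. The first search that returns no index ends the run, so (3.6) follows. ∎

We can now prove the main upper bound.

**Theorem 3.1** *For every definable family of problems and every $p\ge0$ there is a constant $C$ with the following property. If a member of the family satisfies Assumptions* A *and* B*, then every run of Algorithm* 1 *on it stops after*

$$K\le C\bigg(1+\Big(\frac M{\eta s^p}\Big)^{1/(p+1)}\bigg)$$

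*global searches and $(K-1)s+1$ subproblems. The output $v$ satisfies $f(v)\le f^*$ and $g(v,t)\le\gamma$ for all $t\in T$.*

**Proof** By (F1), the functions $V$ belong to one definable family, with $\Lambda$ as an additional parameter. By (3.2) and (3.3), every element of $S(\delta)$ is a $\delta$-stalling level of $V$. Lemma 3.2 verifies the hypothesis of Lemma 3.3 with $\theta=0$. The assertions about $v$ follow from (3.2) and the stopping rule. ∎

For $\rho$-strongly convex $f$, this is the bound $O(1+(\rho\gamma^2s^p)^{-1/(p+1)})$ stated in the introduction.

The functions $f$ and $g$ need not be definable if they are smooth. To show this we use piecewise polynomial approximation, as in [19].

**Theorem 3.2** *Suppose that Assumptions* A *and* B *hold, $X$ and $T$ are definable, and $f$ and $g$ are of class $C^\infty$ near $X$ and $X\times T$. For every $\theta>0$, every run of Algorithm* 1 *satisfies* (3.6)*. The constant $C$ depends on the problem, $p$, $L$, $\Lambda$ and $\theta$, but not on $\gamma$, $s$ or the run.*

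**Proof** Choose an integer $k\ge n(m+1)/\theta$, and let $\delta\in(0,1]$. Cover $X\times T^n$ by sets $Y\times Z$, where $Y$ and $Z$ are the nonempty intersections of $X$ and $T^n$ with closed grid cubes of side $c\,\delta^{1/k}$. For fixed $c>0$, the number of these sets is $O(\delta^{-n(m+1)/k})=O(\delta^{-\theta})$.

For one such set, define

$$W(z):=\max_{y\in Y}\ \min_{x\in X}\Big\{f(y)+\nabla f(y)^\top(x-y)+\Lambda\max_i\,[\ell_y(x,z_i)]_+\Big\}\qquad(z\in Z).$$

Convexity gives $W\le V$ on $Z$. If $(v^r,z^r)\in Y\times Z$, then (3.4) gives $W(z^r)\ge f(v^r)$.

In this formula, replace $f(y)$, $\nabla f(y)$, $g(y,z_i)$ and $\nabla_xg(y,z_i)$ by their Taylor polynomials of order $k-1$ at a point of $Y\times Z$. The resulting continuous function $\widetilde W$ differs from $W$ by $O(c^k\delta)$. For a sufficiently small $c$ independent of $\delta$, we thus have $|\widetilde W-W|\le M\delta$. All the functions $\widetilde W$ belong to one definable family, parametrized by the cubes and the polynomial coefficients.

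Suppose that $(v^r,z^r)\in Y\times Z$ and $\Delta_r\le M\delta$. Then $\widetilde W(z^r)\ge f(v^r)-M\delta$, and (3.3) gives

$$\widetilde W(z)\le f(v^r)+2M\delta+M(|z-z^r|/D)^{p+1}\quad\forall z\in Z.$$

So $f(v^r)-M\delta$ is a $3\delta$-stalling level of $\widetilde W$. Applying Lemma 3.2 to each $\widetilde W$, we cover $S(\delta)$ by $O(\delta^{-\theta})$ intervals of length $M\delta^{1-\alpha}$. Lemma 3.3 completes the proof. ∎

### 3.4 A bounded number of searches without strict convexity

The constant $C$ in Theorem 3.1 does not depend on the modulus of convexity or on the Slater margin $\beta$. We may therefore regularize the objective, as in [11], and relax the constraint without losing control of the number of searches.

**Theorem 3.3** *For every definable family of problems and every $p\ge1$ there is an integer $K_0$ with the following property. Let a member of the family be feasible and satisfy Assumption* A(i) *and* (ii)*, and let $0<\varepsilon\le1$. Choose $R>0$ with $\|x\|\le R$ on $X$. Apply Algorithm* 1 *to*

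$$f_\varepsilon:=f+\varepsilon\|x\|^2/R^2,\qquad g_\varepsilon:=g-\varepsilon/2,$$

*with $\gamma:=\varepsilon/2$ and $s:=\lceil(M/\eta)^{1/p}\rceil$, where*

$$\Lambda:=\frac{2(\max_Xf-\min_Xf+1)}{\varepsilon},\qquad \eta:=\frac{\varepsilon^3}{(2RG)^2}.$$

*Then it stops after at most $K_0$ global searches with a point $v\in X$ such that*

$$f(v)\le f^*+\varepsilon,\qquad g(v,t)\le\varepsilon\quad\forall t\in T.$$

*For a fixed problem and fixed $L$, it solves $O(\varepsilon^{-4/p})$ subproblems.*

**Proof** The modified problems form a definable family, with $\varepsilon$ and $R$ as additional parameters. They satisfy Assumption B, and (3.1) holds with the stated $\eta$. They also satisfy Assumption A with the same $L_0$, with $\beta=\varepsilon/2$, and with any feasible point of (1.1) as $x_0$. The stated $\Lambda$ is admissible for this choice.

Since $M/(\eta s^p)\le1$, Theorem 3.1 gives $K\le2C$. The number of subproblems is at most $2Cs$, and $M/\eta=O(\varepsilon^{-4})$. An optimum $x^*$ of (1.1) is feasible for the modified problem, so

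$$f(v)\le f_\varepsilon(v)\le f_\varepsilon(x^*)\le f^*+\varepsilon.$$

Finally, $g(v,t)\le\varepsilon/2+\gamma=\varepsilon$ for all $t\in T$. ∎

The theorem already applies with $p=1$. It allows nonunique solutions, degenerate maxima in $t$, a continuum of active indices, and the absence of multipliers for (1.1).

## 4 Solving $\mathrm{SP}_p(E)$ and choosing $L$

If $g$ is affine in $x$, then $\mathrm{SP}_p(E)$ is convex, and it has a convenient finite form in two cases.

- For $p=1$ and polyhedral $T$, its constraints can be written as finitely many convex quadratic constraints [10, Section 4].
- If $T$ is an interval, each $\bar t\in E$ requires a polynomial of degree at most $p+1$ to be nonpositive on each side of $\bar t$. These conditions are semidefinite representable [14].

For nonlinear $g$ the subproblem may be nonconvex, but Step 1 needs only a KKT point. For $p\ge2$ and $m\ge2$ we make no claim that the subproblem can be solved efficiently.

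The experiments in [10] show that too small an $L$ can produce a nonoptimal output. Inequality (2.5) guards against this. It can be checked by minimizing one affine function over $X$, with no search over $T$. We therefore start from any $L_{\rm init}>0$ and modify Step 1.

**Modified Step 1:** *Compute a local minimizer of $\mathrm{SP}_p(E_r)$. If the subproblem is infeasible, if the point is not a KKT point, or if its multipliers violate* (2.5)*, double $L$ and repeat. Otherwise accept the point as $v^r$ and form $E_{r+1}$ as before.*

**Proposition 4.1** *With the modified Step* 1*, Theorems* 3.1–3.3 *remain valid with $L$ replaced by $\bar L:=\max(L_{\rm init},2L_0)$ in the definition of $M$. At most $\lceil[\log_2(L_0/L_{\rm init})]_+\rceil$ additional subproblems are solved.*

**Proof** By Proposition 2.2, no doubling occurs once $L\ge L_0$. This bounds the number of doublings and shows that $L+L_0\le2\bar L$ throughout. The proof of Proposition 3.1 uses only feasibility for the subproblems, (2.5) and (2.2). The first two hold at every accepted point, and (2.2) holds for every $L>0$. The rest of Section 3 uses the iterates only through Proposition 3.1 and (3.4). ∎

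## 5 Worst-case examples

Both examples use three groups of constraints. Each group pushes the iterate to one vertex of a small triangle, where the next group is violated. The exchange rule then discards the old group, and the objective increases only slightly.

Let $0<\gamma\le1/12$ and $0<\rho\le1$, and put $\tau:=8\rho\gamma^2\le\gamma$. The variable is $x=(u,\zeta)\in\mathbb R^3\times\mathbb R$, and

$$X:=\{(u,\zeta)\mid u\ge0,\ u_0+u_1+u_2=2\gamma,\ 0\le\zeta\le1\},\qquad f(x):=\zeta+\frac\rho2\big(\|u\|^2+\zeta^2\big).$$

We write $y:=u/(2\gamma)$, denote the unit vectors of $\mathbb R^3$ by $e_i$, and read their subscripts and those of $y$ modulo $3$. We fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[0,1]$ and vanishes outside $[-1/4,5/4]$. The usual construction from $e^{-1/t}$ makes $\chi$ definable in $\mathbb R_{\rm an,exp}$.

**Lemma 5.1** *Let $g$ be affine in $x$, and let $v=(2\gamma e_i,\zeta_v)$ with $0<\zeta_v<1$ be feasible for $\mathrm{SP}_p(E)$. Suppose that, for some active pair,*

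$$h(x,t;\bar t)=c_0-c_1\zeta+\tau y_{i+1}+c_2y_{i-1}\qquad\text{with }1\le c_1\le2,\ c_2\ge\tau.$$

*Then $v$ is the only KKT point, and every system* (2.4) *at $v$ has $q\ge1$.*

**Proof** Put $\lambda:=(1+\rho\zeta_v)/c_1\ge1/2$. The vector $\nabla f(v)+\lambda\nabla_xh$ has $\zeta$-component $0$ and $u_i$-component $2\rho\gamma$. Its other two components are at least $\tau/(4\gamma)=2\rho\gamma$. This proves (2.4).

The subproblem is convex and $f$ is strictly convex, so there is no other KKT point. Finally, $q=0$ is impossible because $\zeta_v>0$ and $\partial f/\partial\zeta>0$. ∎

### Example 1 (Sharpness of Theorem 3.1)

**Theorem 5.1** *For every $p\ge0$ there are constants $c>0$ and $L_0\ge1$ and a family of problems, definable in $\mathbb R_{\rm an,exp}$, with the following properties. Each member has $X$ and $f$ as above, $T=[0,5]$, and a $C^\infty$ function $g$ affine in $x$. It satisfies Assumption* A *with this $L_0$, and $G=3$ and $\Lambda=8$ are admissible.*

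*Let $0<\gamma\le1/12$, $0<\rho\le1$, $s\ge1$, $L\ge L_0$ and $E_0=\{1/2\}$.*

(a) *If $p\ge1$, there is a member on which Algorithm* 1 *makes at least $c(\rho\gamma^2s^p)^{-1/(p+1)}$ searches, even when every search returns a most violated index.*

(b) *If $p=0$, there is a member on which some run makes at least $c/(\rho\gamma^2)$ searches. There is also a member that requires $c/(\rho\gamma)$ searches when every search returns a most violated index.*

**Proof** *Construction.* We choose the parameters

$$(\kappa,\sigma):=\begin{cases}\big(1,\ \tfrac14(\rho\gamma^2/s)^{p/(p+1)}\big)&\text{for (a)},\\ (0,\ 1/4)&\text{for the first part of (b)},\\ (1,\ \gamma/4)&\text{for the second part of (b)}.\end{cases}$$

In all cases $\sigma\le1/4$ and $\kappa\sigma\le\gamma/4$. Let $b:=(13(p+1)!\,\sigma)^{1/p}$ if $p\ge1$, and $b:=0$ if $p=0$. Put

$$a:=\min\{1,\ 3\tau/\sigma+26b\},\qquad\pi(\xi):=\xi^2/2-2\xi+a\xi.$$

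With the subscript of $g_i$ read modulo $3$, define

$$g_i(x,\xi):=(2-\xi)(\sigma\xi-\zeta)+\tau y_{i+1}+\big(2\gamma+\kappa\sigma\pi(\xi)\big)y_{i-1},$$

$$g(x,t):=-1+\sum_{i=0}^2\chi(t-2i)\big(1+g_i(x,t-2i)\big). \tag{5.1}$$

Each value $g(x,t)$ is a convex combination of $-1$ and one value $g_i(x,\xi)$ with $\xi\in[-1/4,5/4]$. For such $\xi$ we have $|\pi(\xi)|\le3$ and $\|\nabla_xg_i\|\le3$. At $\zeta=1$ we also have $g_i\le-33/64+3\gamma\le-1/4$. Since $0\le f\le2$ on $X$, we may take $\beta=1/4$, $G=3$ and $\Lambda=8$. The derivative $\partial_t^{p+1}g$ is bounded on $X\times T$ by a constant $L_0\ge1$ depending only on $p$.

Put $H:=a+14bs$. We claim that

$$K\ge\frac1{4H}. \tag{5.2}$$

This implies the theorem, because $H\le3\tau/\sigma+40bs$. Indeed, in case (a) both $\tau/\sigma$ and $bs$ are constant multiples of $(\rho\gamma^2s^p)^{1/(p+1)}$. In case (b) we have $b=0$, and $\tau/\sigma$ equals $32\rho\gamma^2$ or $32\rho\gamma$.

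Since $K\ge1$, we may assume $H<1/4$ in proving (5.2). Then $a=3\tau/\sigma+26b$.

*The effect of refinement.* We say that an index $2i+\xi$ with $i\in\{0,1,2\}$ and $0<\xi<1$ lies on *branch* $i$ at *position* $\xi$. Near such an index, $g$ coincides with $g_i$.

Let $x\in X$ with $\zeta\le\sigma$. Then $g_i(x,\cdot)$ is a quadratic whose $\xi^2$-coefficient has modulus at most $\sigma$ and whose $\xi$-coefficient lies in $[0,3\sigma]$. Its derivative on $[-5,5]$ is therefore bounded by $13\sigma$. For $\bar t$ on a branch and $p\ge1$, it follows that

$$h(x,t;\bar t)\le g(x,\bar t)+13\sigma|t-\bar t|-\frac{|t-\bar t|^{p+1}}{(p+1)!}\quad\forall t\in T.$$

Hence every maximizer $t$ of $h(x,\cdot\,;\bar t)$ satisfies

$$|t-\bar t|\le b,\qquad g(x,\bar t)\le h(x,t;\bar t)\le g(x,\bar t)+13\sigma b. \tag{5.3}$$

For $p=0$ the only maximizer is $\bar t$, so (5.3) holds in that case too.

At the point $x(i,w):=(2\gamma e_i,\sigma w)$, $0\le w\le1$, we have

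$$g_i=\sigma(2-\xi)(\xi-w),\qquad g_{i-1}=g_i+\tau,\qquad g_{i+1}=g_i+2\gamma+\kappa\sigma\pi(\xi). \tag{5.4}$$

*One subproblem.* We say that $E$ has *type* $(i,\xi_*)$ if

- all its indices lie on branches $i$ and $i-1$;
- its largest position on branch $i$ is $\xi_*$;
- its positions on branch $i-1$, if any, are at most $\xi_*-a/2$.

Suppose that $E_r$ has this type, with $|\xi_*-1/2|\le1/4$. Let $\psi(w)$ be the maximum of $h(x(i,w),t;\bar t)$ over $t\in T$ and over $\bar t\in E_r$ on branch $i$. By (5.3) and (5.4), $\psi(\xi_*)\ge0\ge\psi(\xi_*+13b)$. Choose $w\in[\xi_*,\xi_*+13b]$ with $\psi(w)=0$, and let $v:=x(i,w)$.

For $\bar t\in E_r$ on branch $i-1$,

$$\max_{t\in T}h(v,t;\bar t)\le-\sigma a/2+\tau+13\sigma b<0.$$

Thus $v$ is feasible, active pairs exist, and each of them has $\bar t$ on branch $i$. By (5.3) and (5.4), the position of $\bar t$ lies in $[w-13b,w]$. Consequently both entries of every active pair lie on branch $i$, with positions in

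$$[w-14b,\ w+b]\subset(0,1). \tag{5.5}$$

For an active pair, $h$ has the form required in Lemma 5.1. Indeed, $c_1=2-\xi\in[1,2]$, where $\xi$ is the position of $t$. Moreover, $|\pi|\le2$ and $|\pi'|\le2$ on $[0,1]$, so $c_2\ge2\gamma-4\kappa\sigma\ge\gamma\ge\tau$. We conclude that $v^r=v$. Step 1 therefore retains a nonempty set of indices on branch $i$, with positions in (5.5).

*One search.* Let $t_{\rm new}$ be the index on branch $i+1$ at position $w+a$, which is less than $1$. If $\kappa=0$, then (5.4) gives $g(v,t_{\rm new})\ge2\gamma$, and we let the search return this index.

If $\kappa=1$, then

$$g_{i+1}(v,\xi)=2\gamma-2\sigma w+\sigma(w+a)\xi-\sigma\xi^2/2.$$

This has its unique maximum at $\xi=w+a$, with value at least $3\gamma/2$. On the other hand, $g_i(v,\cdot)$ and $g_{i-1}(v,\cdot)$ never exceed $\sigma+\tau\le5\gamma/4$. So $t_{\rm new}$ is the unique most violated index, and its violation exceeds $\gamma$.

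*Induction.* If iteration $r$ makes no search, then $E_{r+1}$ has type $(i,\xi')$ with $|\xi'-\xi_*|\le14b$. If it makes a search, then $E_{r+1}$ has type $(i+1,w+a)$, since $b\le a/2$. In that case $|w+a-\xi_*|\le a+14b$.

The set $E_0$ has type $(0,1/2)$, and $\xi_*$ moves by at most $H$ during each block of $s$ iterations. Hence the search at iteration $js$ returns an index whenever $jH\le1/4$. This proves (5.2). ∎

### Example 2 (Finitely many derivative bounds do not suffice)

**Theorem 5.2** *Let $m\ge1$ and $k\ge p+1$. There are positive constants $c$, $C$ and $L_0$, depending only on $m$ and $k$, with the following property. For all $0<\gamma\le1/12$ and $0<\rho\le1$ there is a problem with $X$ and $f$ as above, $T=[0,5]\times[0,1]^{m-1}$, and $g$ affine in $x$, such that:*

(a) *all $t$-derivatives of $g$ and $\nabla_xg$ up to order $k$ are bounded by $C$ on $X\times T$, Assumption* A *holds with this $L_0$, and $G=3$ and $\Lambda=8$ are admissible;*

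(b) *for every $s\ge1$ and $L\ge L_0$, some run of Algorithm* 1 *makes at least $c(\rho\gamma^2)^{-m/(m+k)}$ searches.*

**Proof** Let $\nu:=\lfloor(8\tau)^{-1/(m+k)}\rfloor\ge1$. Divide $[0,1]^m$ into $J:=\nu^m$ equal cubes with centers $\xi^1,\dots,\xi^J$. Fix a smooth function $\psi:\mathbb R^m\to[0,1]$ that equals $1$ near the origin and has support in $(-1/2,1/2)^m$. Define

$$\varphi(\xi):=\sum_{j=1}^J2j\tau\,\psi\big(\nu(\xi-\xi^j)\big),\qquad g_i(x,\xi):=\varphi(\xi)-\zeta+\tau y_{i+1}+2\gamma y_{i-1}.$$

With $\mathbf e$ the first unit vector of $\mathbb R^m$, let

$$g(x,t):=-1+\sum_{i=0}^2\chi(\mathbf e^\top t-2i)\big(1+g_i(x,t-2i\mathbf e)\big).$$

The terms of $\varphi$ have disjoint supports, and $2J\tau\nu^k\le1/4$. Hence $0\le\varphi\le1/4$, and the derivatives of $\varphi$ up to order $k$ are bounded in terms of $m$ and $k$. Part (a) now follows as it did for (5.1).

Put $t^j:=\xi^j+2(j\bmod3)\mathbf e$. Near $t^j$ the function $g$ does not depend on $t$. So the refined constraint at $t^j$ is just $g(x,t^j)\le0$, and its only possible active pair is $(t^j,t^j)$. At $x^j:=(2\gamma e_j,2j\tau)$ we have, whenever the indices are defined,

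$$g(x^j,t^{j-1})=-\tau,\qquad g(x^j,t^j)=0,\qquad g(x^j,t^{j+1})=2\gamma+2\tau.$$

By Lemma 5.1, $x^j$ is the only KKT point both for $E=\{t^j\}$ and for $E=\{t^{j-1},t^j\}$. In both cases Step 1 retains exactly $t^j$. If $j<J$, the next search may return $t^{j+1}$. This run, started from $E_0=\{t^1\}$, makes at least $J\ge2^{-m}(8\tau)^{-m/(m+k)}$ searches. ∎

If $k<pm$, the exponent $m/(m+k)$ exceeds $1/(p+1)$. In particular, for $p=1$ and $m\ge3$, the bound of Theorem 3.1 does not follow from a Lipschitz bound on $\nabla_tg$ alone. Moreover, bounds on finitely many derivatives never guarantee an accuracy-independent number of searches for Algorithm 1.

## 6 Conclusion

For definable, strongly convex SIPs satisfying Assumption A, we determined the worst-case complexity of refined exchange methods of every order, including the trade-off between subproblems and global searches. After regularization, the first-order subproblem of [10] already makes the number of searches independent of the accuracy, without strict convexity or a Slater point.

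Two limitations remain. We have no explicit estimate of the constant in Theorem 3.1, and its growth with the dimensions and degrees decides whether long periods $s$ are useful in practice. Also, the instances in Section 5 depend on $\gamma$, so a fixed problem may be solved faster as $\gamma\to0$.
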